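\documentclass[12pt, a4paper, fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\od}{\overline{d}}
\newcommand{\ud}{\underline{d}}

\title{Which Delay Models Make Expected-Cost Networked Control Converge for Every Delay Sequence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An undisturbed linear plant with linear constraints is controlled by sending input sequences over a network with bounded random delays. The controller minimizes an expected quadratic cost for a Markov model of the packet age with full support. Such a model is called safe if, for every plant, the state converges to zero along every delay sequence.

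For the optimal controller with minimal age zero, instant measurements and one-step acknowledgments, a model is shown to be safe if and only if the maximal age is one and both transition probabilities to that age are at least $1/2$. For the stochastic Model Predictive Controller of Palmisano, Steinberger and Horn, no model is safe once the horizon is long enough. Without constraints, and for i.i.d.\ ages with two consecutive values, a model is safe if and only if the probability of the larger value exceeds $1/4$ for the first controller and $3-2\sqrt2$ for the second.
\end{abstract}

\section{Introduction}
In a networked control system (NCS), a controller can prepare for delays and packet losses by transmitting a sequence of future inputs. If all packets agree on the input for each time step, the plant does not notice which of them arrives. This can be achieved by buffering up to the maximal delay and is the idea behind prediction consistency; see \cite{GPW}, \cite{PP} or \cite{Beger}. The benefit of early packets is then lost.

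This benefit can be recovered by minimizing the expected cost for a stochastic model of the network, as in \cite{FDH} and \cite{RDH}. In \cite{PSH}, a Model Predictive Controller (MPC) of this kind is designed for constrained plants with random delays in all channels. Its constraints hold for every delay sequence, whereas convergence is proved with probability one. Based on a simulation with constant maximal delay, it is suggested there that wrong transition probabilities are harmless.

In that setting, the plant is undisturbed and the delays are bounded, so a buffer would remove all randomness. Any uncertainty about the state is created by the controller itself, in exchange for a lower expected cost. This raises the question for which delay models such an exchange never endangers convergence.

Wrong network statistics have been studied in other settings. The closest work is \cite{ZXMW}, where a single input is sent over a Bernoulli loss channel to an unconstrained plant. Overestimating the loss rate is shown to preserve mean-square stability, provided that the design exists, and plant-dependent bounds are given for underestimating it. Plant-dependent perturbation bounds for Markov jump systems are derived in \cite{Du}. In \cite{SP}, the controller is redesigned for a set of transition matrices. In \cite{TL}, an MPC whose constraints are imposed on the expected dynamics is shown to lose feasibility along realized trajectories.

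Guarantees that follow from optimality alone, for all plants, go back to the margins of the Linear Quadratic Regulator (LQR) in \cite{Kalman}; their absence for output feedback is shown in \cite{Doyle}. The present work asks for guarantees of this type with respect to the delays.

\subsubsection*{Main Contribution}
The delay models with full support that yield convergence for every constrained plant and every delay sequence are determined exactly, $(i)$ for the optimal controller with prompt feedback as defined below and $(ii)$ for the MPC from \cite{PSH} with arbitrary horizon and delays in all channels. For unconstrained plants and i.i.d.\ ages with two consecutive values, $(iii)$ sharp thresholds are obtained for both controllers. With prompt feedback, $(iv)$ every model of the latter kind tolerates every delay sequence in which at most half of the packets are late. No such classification appears to be known.

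\subsubsection*{Notation}
$|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $1$-norm and $|m|_V^2=m^TVm$. For scalars, $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. $1[\cdot]$ is the indicator of an event. Constants denoted by $c$ may change from line to line.

\section{Considered Feedback Loop}\label{sec_loop}
The setup is taken from \cite{PSH}. The term \emph{plant} refers to a system together with its constraints and its cost,
\begin{align}
&x_{k+1}=Ax_k+Bu_k,\qquad J=\sum\nolimits_{k\ge0}\big(x_k^TQx_k+u_k^TRu_k\big),\label{eq_plant}\\
&M_xx_k\le n_x,\quad M_uu_k\le n_u\qquad\forall k\in\mathbb N_0.\label{eq_constr}
\end{align}
Here, $(A,B)$ is stabilizable, $R\succ0$, $Q\succeq0$, $(A,Q^{1/2})$ is detectable and both constraint sets contain the origin in their interior. $P$ is the stabilizing solution of the algebraic Riccati equation and $L=(R+B^TPB)^{-1}B^TPA$ is the LQR gain.

\subsection{Network Model}
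The age of the newest controller packet at the actuator is $D_k\in[\ud,\od]$ with $0\le\ud<\od$. The ages of the newest measurement and the newest acknowledgment at the controller are $H_k\in[\underline h,\overline h]$ and $S_k\in[\underline s,\overline s]$ with $\underline s\ge1$. A \emph{realization} of $\mathbf D$, $\mathbf H$ or $\mathbf S$ is any integer sequence within these bounds that increases by at most one per step. Time step $k$ is called \emph{late} if $D_k=\od$.

The controller is designed for a \emph{delay model} $(\mu,\Phi)$, in which $\mathbf D$ is a Markov chain independent of $\mathbf H$ and $\mathbf S$, with initial distribution $\mu$ and transition probabilities $\Phi$. Throughout, the model has \emph{full support}: for some $\varphi>0$,
\begin{align}
\mu(d)\ge\varphi,\quad\Phi(d,d')\ge\varphi\qquad\forall d\in[\ud,\od],\ d'\in[\ud,\min(\od,d+1)],\label{eq_support}
\end{align}
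and all other transitions have probability zero. $\Pb$ and $\E$ always refer to this model.

\subsection{Transmitted Data Packets}
At time step $k$, the controller sends $(\tilde u_k^{(d)})_{\ud\le d\le\od}$. The actuator applies
\begin{align}
u_k=\tilde u_{k-D_k}^{(D_k)}.
\end{align}
All packets with $k<K_h$ are zero, where $K_h\le\overline h$ is the arrival time of the first measurement.

The information set $\I_k$ contains the states up to time $k-H_k$, the ages $D_j$ up to time $k-S_k$ and all earlier packets.\footnote{Until the first packet reaches the actuator, only the fact $D_j>j$ is acknowledged in \cite{PSH}. All results below hold for both conventions.} Let $\tilde H_k=H_k$ before the first acknowledgment arrives and $\tilde H_k=\min(H_k,S_k-1)$ afterwards. For $k\ge K_h$,
\begin{align*}
0\le\tilde H_k\le h:=\min(\overline h,\overline s-1).
\end{align*}
The states up to time $k-\tilde H_k$ can be computed from $\I_k$, and no data in $\I_k$ is affected by $(D_j)_{j\ge k-\tilde H_k}$.

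The case $\ud=0$, $H_k=0$, $S_k=1$ is called \emph{prompt feedback}. Then $\I_k$ amounts to $x_0$ and $(D_j)_{j<k}$.

\section{Considered Controllers}
\begin{definition}[Optimal Controller]
For prompt feedback, the optimal controller minimizes $\E\{J\}$ over all ways of choosing $\tilde u_k$ as a function of $\I_k$ such that \eqref{eq_constr} holds for every realization. An initial state is admissible if a finite value can be achieved.
\end{definition}
Every finite part of a realization has a positive probability. Therefore, the achievable processes $(Q^{1/2}x_k,R^{1/2}u_k)_{k\ge0}$ form a closed convex set in a Hilbert space with squared norm $\E\{J\}$. Consequently, the optimal trajectory exists, is unique along every realization and remains optimal given $\I_k$.

\begin{definition}[MPC from \cite{PSH}]
Let $N\ge\od+1$. At each $k\ge K_h$, the expected cost from time $k$ on, given $\I_k$, is minimized over $(\hat u_k^{(i)})_{\ud\le i\le N-1}$ for the prediction
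\begin{align}
u_{k+i}&=\begin{cases}\tilde u_{k+i-D_{k+i}}^{(D_{k+i})}&i<D_{k+i}\\ \hat u_k^{(i)}&D_{k+i}\le i\le N-1\\ \kappa_k^{(i)}&i\ge N,\end{cases}\label{eq_pred}\\
\kappa_k^{(i)}&=-Lx_{k+i}+L\sum_{j=-\hat H_k^{(i)}}^{\od-1}A^{i-1-j}B\big(u_{k+j}-\E\{u_{k+j}|\I_k\}\big)\label{eq_kappa}
\end{align}
with $\hat H_k^{(i)}=\min(h+N-1-i,\tilde H_k)$. The prediction has to satisfy \eqref{eq_constr} for all realizations that are possible given $\I_k$. The terminal constraint demands the same if, separately for each $i$, the expected values in \eqref{eq_kappa} are replaced with the values of $u_{k+j}$ for any one such realization. The packet $\tilde u_k^{(d)}=\hat u_k^{(d)}$ is sent. An initial state is admissible if \eqref{eq_constr} is guaranteed before $K_h$ and the problem is guaranteed to be feasible at $K_h$.
\end{definition}
For admissible $x_0$, \cite[Theorem 1]{PSH} states that this problem remains feasible, that \eqref{eq_constr} holds and that $x_k\to0$ with probability one.

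\begin{definition}[Safe Delay Model]
A delay model is \emph{safe} for a controller if $x_k\to0$ for every plant, every admissible $x_0$, all realizations and, in case of the MPC, every $N\geq\od+1$. It is \emph{safe without constraints} if this holds for all plants in which \eqref{eq_constr} is absent.
\end{definition}

\begin{theorem}\label{th}
Consider the feedback loop from Section~\ref{sec_loop} and a delay model with full support.
\begin{enumerate}
\item[a)] For prompt feedback, the model is safe for the optimal controller if and only if
\begin{align}
\od=1,\qquad\Phi(0,1)\ge\tfrac12,\qquad\Phi(1,1)\ge\tfrac12.\label{eq_safe}
\end{align}
\item[b)] The model is not safe for the MPC, whatever the bounds on the ages. For every sufficiently large $N$, there are a plant with nilpotent $A$, whose only constraint bounds one scalar input, and an admissible $x_0$ such that $D_k=\od\ \forall k$ yields $|x_k|\to\infty$ for all realizations of $\mathbf H$ and $\mathbf S$.
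\item[c)] Let $\od=\ud+1$ and let the ages be i.i.d.\ in the model, with $q=\Pb[D_k=\od]$. The model is safe without constraints
\begin{itemize}
\item for the MPC, with any bounds on $\mathbf H$ and $\mathbf S$, if and only if $q>3-2\sqrt2$;
\item for the optimal controller, with prompt feedback, if and only if $q>1/4$.
\end{itemize}
\item[d)] For the models in c) and prompt feedback, both controllers yield $x_k\to0$ for every $q\in(0,1)$, every unconstrained plant and every realization with
\begin{align*}
\limsup\nolimits_{k\to\infty}\ \tfrac1k\sum\nolimits_{j<k}D_j\le\tfrac12.
\end{align*}
For either controller, this is false if $1/2$ is replaced with a larger number.
\end{enumerate}
\end{theorem}

\section{Proof for Theorem~\ref{th}}
\subsection{Safe Models for the Optimal Controller}
Assume \eqref{eq_safe}. For a trajectory $y$ of states and inputs, let $\|y\|^2$ be its cost. Let $y^*(x)$ be the best trajectory from $x$ that satisfies \eqref{eq_constr} when there is no network, and let $J^*(x)=\|y^*(x)\|^2$. Since $y^*(x)$ has minimal norm in a convex set, every trajectory $y$ from $x$ that satisfies \eqref{eq_constr} obeys
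\begin{align}
\|y-y^*(x)\|^2\le\|y\|^2-J^*(x).\label{eq_proj}
\end{align}
Let $Y_k$ be the random closed-loop trajectory from time $k$ on. Its expected excess cost is
\begin{align*}
U_k=\E\{\|Y_k\|^2|\I_k\}-J^*(x_k)\ge0.
\end{align*}
For $d\in\{0,1\}$, let $y_k^d$ be the trajectory from $x_k$ that first applies $\tilde u_{k-d}^{(d)}$ and then follows $y^*$.

\begin{lemma}[Decrease for Every Realization]\label{le_decrease}
For all $k\ge1$,
\begin{align*}
\varphi\,\|y_k^{D_k}-y^*(x_k)\|^2\le2(U_k-U_{k+1}).
\end{align*}
\end{lemma}
\begin{proof}
Let $q=\Phi(D_{k-1},1)$ and $p=1-q$, so $\varphi\le p\le q$. Let $\Delta^d=\|y_k^d\|^2-J^*(x_k)$ and let $U^d$ be the value of $U_{k+1}$ for $D_k=d$. The expected excess cost given $D_k=d$ is $\Delta^d+U^d$, so
\begin{align}
U_k=p(\Delta^0+U^0)+q(\Delta^1+U^1).\label{eq_U}
\end{align}
The controller could enforce $y_k^1$ by writing its inputs into all packets from time $k$ on. Since $Y_k$ is optimal in a convex set containing $y_k^1$,
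\begin{align}
0\le\E\{\|Y_k-y_k^1\|^2|\I_k\}\le\Delta^1-U_k.\label{eq_buffer}
\end{align}
Inserting $\Delta^1+U^1\ge U_k$ in \eqref{eq_U} yields $U_k-U^0\ge\Delta^0$. Together with \eqref{eq_proj}, this settles the case $D_k=0$.

For $D_k=1$, \eqref{eq_U} is rearranged as
\begin{align}
U_k-U^1=\Delta^1-\tfrac pqU_k+\tfrac pq(\Delta^0+U^0)\ge(\Delta^1-U_k)+p(\Delta^0+U^0).\label{eq_late}
\end{align}
Multiply $\|y_k^1-y^*(x_k)\|^2\le2\|Y_k-y_k^1\|^2+2\|Y_k-y^*(x_k)\|^2$ by $1[D_k=0]$ and take the expected value given $\I_k$. Due to \eqref{eq_buffer} and \eqref{eq_proj},
\begin{align*}
p\|y_k^1-y^*(x_k)\|^2\le2(\Delta^1-U_k)+2p(\Delta^0+U^0),
\end{align*}
which is at most $2(U_k-U^1)$ by \eqref{eq_late}.
\end{proof}

\begin{lemma}[Convergence]\label{le_conv}
If \eqref{eq_safe} holds, then $x_k\to0$ for every realization.
\end{lemma}
\begin{proof}
Choose a norm $|\cdot|_*$ in which $A-BL$ contracts by a factor $\beta<1$. Let $x_{t|k}$, $t\ge k$, be the states of $y^*(x_k)$; they converge to zero due to detectability.

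By Lemma~\ref{le_decrease}, $U_k$ converges and $\|y_k^{D_k}-y^*(x_k)\|\to0$. This difference is a trajectory of \eqref{eq_plant} that starts at zero, so detectability bounds its states by a constant times its norm. Therefore,
\begin{align*}
\epsilon_k=\sup\nolimits_{t>k}|x_{t|k+1}-x_{t|k}|_*\to0.
\end{align*}

Let $\alpha>0$ be any number so small that the LQR satisfies \eqref{eq_constr} from all $x$ with $|x|_*\le\alpha$. For such $x$, $y^*(x)$ is the LQR trajectory, cf.\ \cite{SR}. Let $n_k$ be the smallest $n\ge0$ with $|x_{k+n|k}|_*\le\alpha$. Then $|x_{t|k}|_*\le\beta\alpha$ for all $t>k+n_k$. Once $\epsilon_k+\epsilon_{k+1}\le(1-\beta)\alpha$, this implies $n_{k+2}\le\max(n_k-1,0)$. Hence $n_k=0$, i.e.\ $|x_k|_*\le\alpha$, for all large $k$.
\end{proof}

\subsection{Unsafe Models for the Optimal Controller}\label{sec_unsafe}
The construction is motivated by a distant vehicle with a speed limit. If packets are usually punctual, it pays to send the sequence `accelerate, then coast'. If they are in fact always late, only `coast' is applied and the vehicle never departs. Below, a periodic sequence of such decisions is tailored to any model that violates \eqref{eq_safe}.

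\subsubsection{Rounds and Gains}
Round $n\ge0$ takes place at time $t_n=(n+1)\od-1$. It is late with probability $q_n=\Pb[D_{t_n}=\od|\I_{t_n}]$, which is zero or lies in $[\varphi,1-\varphi]$. If $\od\ge2$, then $D_{t_{n+1}-1}=0$ implies $q_{n+1}=0$. Thus,
\begin{align}
\Pb[q_{n+1}>0|\I_{t_n+1}]\le\vartheta:=\begin{cases}1&\od=1\\1-\varphi&\od\ge2.\end{cases}\label{eq_theta}
\end{align}
Given gains $g_n\neq0$, let $\mathcal C_n$ be the event that round $n$ is late if $g_n>0$, and the event that it is not late if $g_n<0$. Round $n$ is called \emph{active} if $q_0,\dots,q_n>0$ and $\mathcal C_0,\dots,\mathcal C_{n-1}$ have occurred. This is known at time $t_n$.

\begin{lemma}[Choice of Gains]\label{le_gains}
If \eqref{eq_safe} is violated, there are $\sigma\in(0,1)$ and gains with a period $M$ such that $g_0>0$, $\prod_{n<M}|g_n|=1$ and, in every active round,
\begin{align}
\vartheta\,|g_n|\,\Pb[\mathcal C_n|\I_{t_n}]\le1-q_n-\sigma.\label{eq_gains}
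\end{align}
\end{lemma}
\begin{proof}
One period consists of $g_0=\gamma^{-l}$ followed by $l$ copies of a block. The block and $\gamma>1$ are chosen as follows.
\begin{itemize}
\item If $\od\ge2$, the block is $(-\gamma)$ with $\vartheta\gamma<1$.
\item If $\od=1$ and $\Phi(1,1)<1/2$, the block is $(\gamma)$ with $\gamma\Phi(1,1)<\Phi(1,0)$. An active round of this block follows a late one, so $q_n=\Phi(1,1)$.
\item If $\od=1$ and $\Phi(0,1)<1/2$, the block is $(-\gamma^{-1},\gamma^2)$ with $\gamma^2\Phi(0,1)<\Phi(0,0)$. If its second round is active, then $q_n=\Phi(0,1)$.
\end{itemize}
In each case, the left side of \eqref{eq_gains} is smaller than $1-q_n$ within the blocks. The same holds for $g_0$ if $l$ is so large that $g_0\le\varphi$. Only finitely many values occur, so $\sigma$ exists.
\end{proof}

Let $\tau$ be the first round that is not active and let $T=t_\tau$. Each active round is the last one with probability at least $\varphi$. Therefore,
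\begin{align}
\E\{T\}<\infty,\qquad\E\{T-k|\I_{k+1}\}\le c\quad\text{if }k\le T,\label{eq_T}
\end{align}
where the event $k\le T$ is determined by $\I_{k+1}$. Nevertheless, $T=\infty$ for the realization
\begin{align}
D_k=\od-1\ \text{ if $k=t_n$ and $g_n<0$},\qquad D_k=\od\ \text{ otherwise}.\label{eq_bad}
\end{align}

\subsubsection{Plant}
Define the periodic sequence $\bar m_{n+1}=|g_n|\bar m_n>0$, scaled such that
\begin{align}
\sum\nolimits_{n<M,\ g_n>0}\bar m_n=M\od.\label{eq_scale}
\end{align}
Let $f_n$ be the unit vectors of $\mathbb R^M$ with indices modulo $M$, and define $F$ by $Ff_n=g_nf_{n+1}$. For vectors and scalars, let
\begin{align*}
\psi(\xi)=\sum\nolimits_i\max(\xi_i,-\Lambda\xi_i),\qquad\Lambda=1+\varphi^{-\od-1}.
\end{align*}
The plant has the inputs $v_k\in\mathbb R$ and $w_k\in\mathbb R^M$. Its dynamics and its constraint are
\begin{align}
z_{k+1}=z_k-v_k,\qquad\xi_k=F\xi_{k-\od}+w_k,\qquad v_k\le1-\psi(\xi_{k-2\od}),\label{eq_gadget}
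\end{align}
and its stage cost is $z_k^2+|\xi_{k-1}|^2+2v_k^2+|w_k|^2$. With the state $x_k=(z_k,v_{k-1},\xi_{k-1},\dots,\xi_{k-2\od-1})$, the inequality in \eqref{eq_gadget} is a polyhedral constraint on $x_{k+1}$ with the origin in its interior. The plant is stabilizable and detectable.

The initial state is given by $z_0=Z$, $\xi_{-1}=\bar m_0F^{-1}f_0$ and $\xi_k=f_0$ for $-2\od\le k<-\od$; all other entries are zero. Constants $c$ will not depend on $Z$.

For any controller, let $\eta_n=f_n^T\xi_{t_n}$ and let $m_n$ be the value that $\eta_n$ takes if round $n$ is late. Then
\begin{align}
m_0=\bar m_0,\qquad m_{n+1}=g_n\eta_n+b_n.\label{eq_m}
\end{align}
Here, $b_n$ is an entry of the packet sent at time $t_n$, so it cannot depend on $D_{t_n}$.

\subsubsection{Optimal Control Law}
A candidate controller, whose signals are marked by $\circ$, is defined as follows. For $d<\od$, it sends $\tilde w_k^{(d)}=-F\xi^\circ_{k+d-\od}$. It sends $\tilde w_k^{(\od)}=\bar m_{n+1}f_{n+1}$ if $k=t_n$, round $n$ is active and $g_n<0$; otherwise, $\tilde w_k^{(\od)}=0$.

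By induction, $m_{n+1}^\circ=\bar m_{n+1}$ if round $n$ is active and $\mathcal C_n$ occurs, and $m^\circ_{n+1}=0$ otherwise. Hence
\begin{align}
\xi_k^\circ=\bar m_nf_n\ \text{ if $k=t_n$ and round $n$ is active and late},\qquad\xi_k^\circ=0\ \text{ for all other }k\ge0.\label{eq_xi}
\end{align}
The remaining input is
\begin{align}
v_k^\circ=\min\big(1-\psi(\xi^\circ_{k-2\od}),\ z_k^\circ/2\big).\label{eq_v}
\end{align}
It is zero for $k<\od$ and is otherwise known at time $k-\od$, so it can be written into all packets.

Due to \eqref{eq_scale} and \eqref{eq_xi}, the terms $1-\psi(\xi_k^\circ)$ sum to zero over each period in which all rounds are active and all $\mathcal C_n$ occur. For large $Z$, the first term in \eqref{eq_v} is therefore the smaller one for $k\le T+2\od$, and
\begin{align}
|z_k^\circ-Z|\le c\qquad\forall k\le T+2\od+1.\label{eq_stall}
\end{align}
Afterwards, $z_k^\circ$ decreases by one per step until it is at most $2$ and is then halved in each step. The candidate satisfies the constraint, and its expected cost is finite due to \eqref{eq_T}.

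\begin{lemma}[Optimality]\label{le_opt}
For sufficiently large $Z$, the candidate is optimal.
\end{lemma}
\begin{proof}
Consider any controller that satisfies the constraint with finite expected cost, and let
\begin{align*}
\mathcal E=\E\Big\{\sum\nolimits_{k=0}^T|\xi_k-\xi_k^\circ|_1\Big\}.
\end{align*}
This is finite since $|\xi_k|_1\le M+|\xi_k|^2$ and $\E\{T\}<\infty$. As shown in Appendix~\ref{app_sharp}, \eqref{eq_gains} implies
\begin{align}
\E\Big\{\sum\nolimits_{k=0}^T\big(\psi(\xi_k)-\psi(\xi_k^\circ)\big)\Big\}\ge\sigma\mathcal E.\label{eq_sharp}
\end{align}
In other words, any deviation up to time $T$ lowers the accumulated speed limit on average. As shown in Appendix~\ref{app_cost}, this yields
\begin{align}
\E\{J\}-\E\{J^\circ\}\ge(\sigma Z^2-cZ-c)\,\mathcal E\label{eq_compare}
\end{align}
with $c$ independent of the controller. The right side is non-negative for large $Z$.
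\end{proof}

Since the optimal trajectory is unique, \eqref{eq_stall} shows that the optimal controller yields $z_k\ge Z-c>0$ for all $k$ along \eqref{eq_bad}. Together with Lemma~\ref{le_conv}, this proves property $a)$.

\subsection{Divergence of the Constrained MPC}
Choose $M$ so large that
\begin{align*}
c_*=\frac{\varphi\sqrt M}{4M+4}\quad\text{satisfies}\quad(M-1)c_*\ge3.
\end{align*}
Let $\ell=\od+\overline h+1$ and $N>\ud+M\ell$. The plant has three scalar inputs $v_k$, $w_k$ and $r_k$. Its state stores the last $N-\od$ values of $v$, the last $N-\ud$ values of $w$ and the last value of $r$, so $A$ is nilpotent. The only constraint is $|r_k|\le1$. The stage cost is $y_k^2+\bar y_k^2+v_k^2+w_k^2+r_k^2$ with
\begin{align}
y_k=v_{k-N+\od}+\sum\nolimits_{j=0}^M\gamma_jw_{k-N+\ud+j\ell},\qquad\bar y_k=w_{k-N+\ud}+r_{k-1},
\end{align}
where $\gamma_0=\sqrt M$ and $\gamma_1=\dots=\gamma_M=1$.

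Initially, all stored values of $v$ equal $Z>0$ and all other entries are zero. This state is admissible since zero inputs yield $x_{K_h+N}=0$. In the following, $D_k=\od\ \forall k$, and $O(1)$ denotes terms bounded independently of $k$, $Z$, $\mathbf H$ and $\mathbf S$.

\begin{lemma}[Closed-Loop Recursion]\label{le_rec}
For all $t\ge K_h+\od$, there is a $c_t\ge c_*$ such that
\begin{align*}
v_t=c_t\sum\nolimits_{j=1}^Mv_{t-j\ell}+O(1).
\end{align*}
\end{lemma}
\begin{proof}
The input $r_k$ only enters $r_k^2+\bar y_{k+1}^2$, so the LQR chooses $r_k=-w_{k+1-N+\ud}/2$. Inserting the predicted realization itself for the expected values in \eqref{eq_kappa} gives the LQR. The terminal constraint therefore implies $|w_{k+i}|\le2$ for all $i>\ud$ in every possible prediction. By \eqref{eq_support}, $|\hat w_k^{(i)}|\le2$ for all $k$ and all $i>\ud$. Consequently, all applied values of $w$ are bounded by $2$, and so are all predicted values before time $k+N$ except for $\hat w=\hat w_k^{(\ud)}$.

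Let $t=k+\od$ and $\hat v=\hat v_k^{(\od)}$, which is the value applied as $v_t$. Changing $\hat v$ or $\hat w$ changes $x_{k+N}$ only in its oldest entries, i.e.\ by an element of $\ker A\subseteq\ker L$. This affects neither \eqref{eq_kappa} nor any constraint, so the cost is stationary with respect to both variables.

In the prediction, $\hat v$ is always applied, while $\hat w$ is applied with probability $p=\Pb[D_{k+\ud}=\ud|\I_k]\ge\varphi$. Apart from their own squares, $\hat v$ enters $y_{k+N}$, and $\hat w$ enters $\bar y_{k+N}$ and
\begin{align*}
y_{k+N-j\ell}=v_{t-j\ell}+\gamma_j\hat w\,1[D_{k+\ud}=\ud]+O(1),\qquad0\le j\le M.
\end{align*}
The sum $\Sigma=\sum_{j=1}^Mv_{t-j\ell}$ is known at time $k$ since $t-\ell<k-\overline h$. The stationarity conditions are
\begin{align*}
2\hat v+p\sqrt M\hat w=O(1),\qquad(2M+2)\hat w+\sqrt M\hat v+\Sigma=O(1).
\end{align*}
Eliminating $\hat w$ yields the claim with $c_t=p\sqrt M/(4M+4-pM)$.
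\end{proof}

The values $v_t$ with $0\le t<K_h+\od$ are zero. Since $K_h+\od<\ell$, each sum in Lemma~\ref{le_rec} contains at most one of them. Let $Z$ exceed the bound on the $O(1)$ term. By induction, $v_t\ge3Z-Z=2Z$ for all $t\ge K_h+\od$. Repeating the argument gives $v_t\ge2^{i+1}Z$ for $t\ge K_h+\od+iM\ell$, which proves property $b)$.

\subsection{Plants without Constraints}
Consider the models in $c)$ and let $p=1-q$. The input coordinates are chosen such that $R+B^TPB=I$. With $e_t=u_t+Lx_t$, the usual completion of squares reads
\begin{align*}
x_t^TQx_t+u_t^TRu_t=|e_t|^2+x_t^TPx_t-x_{t+1}^TPx_{t+1},
\end{align*}
so both controllers minimize the expected value of $\sum_t|e_t|^2$. Since $x_{t+1}=(A-BL)x_t+Be_t$, $e_t\to0$ implies $x_t\to0$.

The input $u_t$ enters $e_{t+l}$ via $G_0=I$ and $G_l=LA^{l-1}B$. It is written as
\begin{align*}
u_t=b_t+\theta_t\delta_t,\qquad b_t=\tilde u_{t-\od}^{(\od)},\qquad\delta_t=\tilde u_{t-\ud}^{(\ud)}-b_t,\qquad\theta_t=1[D_t=\ud].
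\end{align*}
When $\delta_t$ is chosen, the mismatch of the value $b_t$ that has already been sent is
\begin{align*}
m_t=b_t+L\,\E\{x_t|\I_{t-\ud}\}.
\end{align*}

\begin{lemma}[Contraction Factors of the MPC]\label{le_mpc}
There are times $t_0=K_h+\ud$ and $t_n<t_{n+1}\le t_n+\od+h$ such that $|e_t|\le c|m_{t_n}|$ for $t_n\le t<t_{n+1}$ and
\begin{align}
|m_{t_{n+1}}|\le\rho_{1-\theta_{t_n}}|m_{t_n}|,\qquad\rho_0=\frac{\sqrt q}2,\quad\rho_1=\frac{1-q}{2\sqrt q}.\label{eq_rho_mpc}
\end{align}
\end{lemma}
\begin{proof}
Consider time step $k=t-\ud$. The terms $Bu_j$ with $j<k-\tilde H_k$ are known, and the remaining $\theta_j$ are independent with mean $p$.

The predicted mean of $e_t$ is $m_t+p\delta_t$. The means of $e_{k+i}$ vanish for $i\ge N$ due to \eqref{eq_kappa}. For $\od\le i<N$, they are set to zero by the optimal choice of $\hat u_k^{(i)}$, which does not affect any variance. In particular, $b_{t+1}=-L\,\E\{x_{t+1}|\I_k\}$.

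By \eqref{eq_pred} and \eqref{eq_kappa}, $\theta_t$ contributes $pq|G_l\delta_t|^2$ to the variance of $e_{t+l}$ for $0\le l\le N-1+h$ and nothing for larger $l$. Up to a constant, the remaining cost is
\begin{align}
|m_t|^2+p\big(2m_t^T\delta_t+\delta_t^T(I+\Gamma)\delta_t\big)\label{eq_quad}
\end{align}
with $\Gamma=q\sum_{l=1}^{N-1+h}G_l^TG_l$. Therefore,
\begin{align}
\delta_t=-(I+\Gamma)^{-1}m_t,\qquad m_{t+1}=\sum\nolimits_{j=k-\tilde H_k}^{k-\tilde H_{k+1}}G_{t+1-j}(\theta_j-p)\delta_j,\label{eq_loop}
\end{align}
where the sum covers the inputs whose effect becomes known at time $k+1$.

Let $t_{n+1}-\ud$ be the first $k$ with $k-\tilde H_k>t_n$. Then $l=t_{n+1}-t_n$ satisfies $1\le l\le\od+h\le N-1+h$. Since $\delta_j=0$ for $j<t_0$, \eqref{eq_loop} shows by induction that $m_t=\delta_t=0$ for $t_n<t<t_{n+1}$ and that
\begin{align*}
m_{t_{n+1}}=(\theta_{t_n}-p)G_l\delta_{t_n}.
\end{align*}
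Now \eqref{eq_rho_mpc} follows from $qG_l^TG_l\preceq\Gamma$ and $\Gamma(I+\Gamma)^{-2}\preceq I/4$. Finally, $e_{t_n}=m_{t_n}+\theta_{t_n}\delta_{t_n}$, and $e_t=(\theta_{t_n}-p)G_{t-t_n}\delta_{t_n}$ for $t_n<t<t_{n+1}$.
\end{proof}

\begin{lemma}[Contraction Factors of the Optimal Controller]\label{le_optimal}
For prompt feedback, $|e_t|\le c|m_t|$ and there is a $V\succ0$ such that
\begin{align}
|m_{t+1}|_V\le\rho_{D_t}|m_t|_V,\qquad\rho_0=\frac{\sqrt q}{1+\sqrt q},\quad\rho_1=\frac{1-\sqrt q}{\sqrt q}.\label{eq_rho_opt}
\end{align}
\end{lemma}
\begin{proof}
Here, $e_t=m_t+\theta_t\delta_t$ and $m_{t+1}=\beta_t+\theta_tG_1\delta_t$, where $\beta_t$ can be chosen freely via $b_{t+1}$. This is a linear quadratic problem with the state $m_t$. Its optimal value is a quadratic form $|m_t|_V^2$ with $qI\preceq V\preceq I$; the upper bound is the cost of $\delta=\beta=0$.

In the Bellman equation, $\beta_t=-pG_1\delta_t$ is optimal. This leaves \eqref{eq_quad} with $\Gamma=qG_1^TVG_1$, so
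\begin{align}
\delta_t=-(I+\Gamma)^{-1}m_t,\qquad V=(qI+\Gamma)(I+\Gamma)^{-1},\qquad m_{t+1}=(\theta_t-p)G_1\delta_t.\label{eq_V}
\end{align}
Every eigenvalue $\gamma\ge0$ of $\Gamma$ satisfies
\begin{align*}
(1+\gamma)(q+\gamma)-(1+\sqrt q)^2\gamma=(\gamma-\sqrt q)^2\ge0.
\end{align*}
Since $V$ is a function of $\Gamma$, this yields
\begin{align*}
|m_{t+1}|_V^2=\frac{(\theta_t-p)^2}q\,m_t^T\Gamma(I+\Gamma)^{-2}m_t\le\frac{(\theta_t-p)^2}{q(1+\sqrt q)^2}|m_t|_V^2,
\end{align*}
which is \eqref{eq_rho_opt}.
\end{proof}

\begin{lemma}[Sharpness]\label{le_equal}
For every $q$, there is a single-input plant for which \eqref{eq_rho_opt} holds with equality. There is also one for which \eqref{eq_rho_mpc} holds with equality if $N=\od+1$, $H_k=\overline h$ and $S_k=\overline s$ for all $k$. In both cases, the initial mismatch can be chosen non-zero.
\end{lemma}
\begin{proof}
Let $\nu=\od+h$ and consider $z_{k+1}=az_{k+1-\nu}+u_k$ with $a>0$ and the stage cost $z_k^2+u_k^2$. This plant consists of $\nu$ interleaved scalar plants. Its LQR is $u_k=-gz_{k+1-\nu}$, where $g\in[a/2,a]$ is continuous in $a$. Choose $a$ such that $g=1/\sqrt q$. Then $G_\nu=1/\sqrt q$ and $G_l=0$ for $0<l<\nu$.

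For the MPC, $t_{n+1}-t_n=\nu$ and $\Gamma=1$. For the optimal controller, $\nu=1$ and $\Gamma=V$, so \eqref{eq_V} gives $\Gamma=\sqrt q$. These are the cases of equality. Since $A$ is invertible and $L\ne0$, some $x_0$ yields a non-zero initial mismatch.
\end{proof}

For both controllers, $\rho_0<1$. Furthermore, $\rho_1<1$ is equivalent to $q>3-2\sqrt2$ in \eqref{eq_rho_mpc} and to $q>1/4$ in \eqref{eq_rho_opt}. If $\rho_1<1$, then $e_t\to0$ for every realization. If $\rho_1\ge1$, then $e_t$ does not converge to zero for the plants from Lemma~\ref{le_equal} when all steps are late. Neither does $x_t$, since $Be_t=x_{t+1}-(A-BL)x_t$ and $B\neq0$. This proves property $c)$.

For prompt feedback, $t_n=n$. If $i$ of the first $k$ steps are late, then $|e_k|\le c\rho_1^i\rho_0^{k-i}|m_0|$. The product $\rho_0\rho_1$ equals $(1-q)/4$ or $(1-\sqrt q)/(1+\sqrt q)$. Since $\rho_0<1$ and $\rho_0\rho_1<1$, $\limsup i/k\le1/2$ implies $e_k\to0$.

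If $i/k\to\beta>1/2$, the growth rate of $|m_k|$ for the plants from Lemma~\ref{le_equal} is $\rho_1^\beta\rho_0^{1-\beta}$. This is of order $q^{1/2-\beta}$ and exceeds one for small $q$. Since $e_k=m_k$ at late steps, the state is then unbounded. This proves property $d)$ and completes the proof for Theorem~\ref{th}.

\section{Example}
Consider prompt feedback, i.i.d.\ ages in $\{0,1\}$ with $q=1/9$, and the unconstrained plant
\begin{align*}
x_{k+1}=\tfrac{13}4x_k+u_k,\qquad Q=\tfrac94,\qquad R=1,
\end{align*}
for which $P=12$ and $L=3=1/\sqrt q$. A buffer yields convergence for every realization.

For the MPC with $N=2$, the mismatch is multiplied by $-1/6$ in a punctual step and by $4/3$ in a late step. If all steps are late, then $x_{k+1}=x_k/4+m_k$ with $m_0=3x_0$, so
\begin{align*}
x_k=\Big(\tfrac{36}{13}\big(\tfrac43\big)^k-\tfrac{23}{13}\big(\tfrac14\big)^k\Big)x_0.
\end{align*}
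For the optimal controller, the two factors are $-1/4$ and $2$.

Suppose that the steps are in fact late independently with probability $\tilde q$ and that $x_0\ne0$. By the law of large numbers, the optimal controller yields convergence almost surely for $\tilde q<2/3$ and an unbounded state almost surely for $\tilde q>2/3$. For the MPC, the critical value is $\ln6/\ln8\approx0.86$. Designing either controller for any $q>1/4$ restores convergence for every realization.

\section{Conclusion and Further Work}
Even for an undisturbed plant and bounded delays, minimizing the expected cost can give up the convergence that a buffer provides. With two possible ages, a sufficiently pessimistic model prevents this for the optimal controller with prompt feedback. For i.i.d.\ ages, it also does so for the unconstrained MPC. The required pessimism does not depend on the plant. With constraints, no model with full support suffices for the optimal controller once three ages are possible, or for the MPC once the horizon is long enough. This does not contradict \cite[Theorem 1]{PSH}, since the realizations used here have probability zero in the model.

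Three cases are not settled here: unconstrained plants with correlated ages or more than two ages, the optimal controller with delayed feedback, and the constrained MPC with a fixed short horizon. The counterexamples for constrained plants are tailored to the delay model and can be of high order, so classes of low-order plants may admit more safe models.

\appendix
\section{Deviation from the Candidate}\label{app_sharp}
In order to show \eqref{eq_sharp}, let
\begin{align*}
\chi_n=\psi(\eta_n)-\psi(\eta_n^\circ)-\sigma|\eta_n-\eta_n^\circ|,\qquad\varepsilon_n=(\bar m_n-m_n)^+.
\end{align*}
For $k\geq0$, all entries of $\xi_k^\circ$ other than the $\eta_n^\circ$ vanish, and $\psi(\cdot)\ge|\cdot|_1$. It is therefore sufficient to show that $\E\{\sum_{n=0}^\tau\chi_n\}\ge0$.

If round $n$ is active and late, then $\eta_n=m_n$ and $\eta_n^\circ=\bar m_n$, so $\chi_n\ge-(1+\sigma)\varepsilon_n$. In all other cases, $\eta_n^\circ=0$ and
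\begin{align}
\chi_n\ge(1-\sigma)\eta_n^++(\Lambda-1)\eta_n^-\ge0.\label{eq_chi}
\end{align}

Consider an active round $n$; in \eqref{eq_A1}--\eqref{eq_A3}, everything is conditioned on $\I_{t_n}$. Let $p_n=1-q_n$ and
\begin{align*}
a=\E\{\eta_n^+\,|\,\text{round $n$ is not late}\},\qquad a'=\E\{m_{n+1}^-\,|\,\mathcal C_n\text{ does not occur}\}.
\end{align*}
The above bounds yield
\begin{align}
\E\{\chi_n\}\ge(p_n-\sigma)a-(q_n+\sigma)\varepsilon_n.\label{eq_A1}
\end{align}

With probability at least $\varphi$, $\mathcal C_n$ does not occur, and then $\tau=n+1$. For any $D_{t_n}$, round $n+1$ is late with probability at least $\varphi^{\od}$, and then $\eta_{n+1}=m_{n+1}$. Due to \eqref{eq_chi},
\begin{align}
\E\{\chi_{n+1}1[\tau=n+1]\}\ge\varphi^{\od+1}(\Lambda-1)a'=a'.\label{eq_A2}
\end{align}

Now compare the late outcome of round $n$ with any other outcome, for which $\eta_n$ takes a value $\eta$. Exactly one of the two belongs to $\mathcal C_n$. Let $m'$ be the value of $m_{n+1}$ for that one and $m''$ the value for the other. Since both share the same $b_n$, \eqref{eq_m} gives $m'-m''=|g_n|(m_n-\eta)$ for either sign of $g_n$. Hence
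\begin{align*}
(\bar m_{n+1}-m')^+\le|g_n|(\varepsilon_n+\eta^+)+(m'')^-.
\end{align*}
Averaging over the outcomes that are not late yields $\E\{\varepsilon_{n+1}|\mathcal C_n\}\le|g_n|(\varepsilon_n+a)+a'$. Since $\varepsilon_{n+1}$ is determined by $\I_{t_n+1}$, \eqref{eq_theta} and \eqref{eq_gains} give
\begin{align}
\E\{\varepsilon_{n+1}1[\tau>n+1]\}\le(p_n-\sigma)(\varepsilon_n+a)+a'.\label{eq_A3}
\end{align}

Combining \eqref{eq_A1}--\eqref{eq_A3} and removing the conditioning results in
\begin{align*}
\E\big\{\chi_n1[\tau>n]+\chi_{n+1}1[\tau=n+1]\big\}\ge\E\{\varepsilon_{n+1}1[\tau>n+1]\}-\E\{\varepsilon_n1[\tau>n]\}.
\end{align*}
The partial sums of the right side over $n$ are non-negative since $\varepsilon_0=0$. The left side is absolutely summable since $\mathcal E<\infty$. Adding $\E\{\chi_01[\tau=0]\}\ge0$ completes the argument.

\section{Comparison of the Costs}\label{app_cost}
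In order to show \eqref{eq_compare}, fix a realization for which $T$ and $J$ are finite; this holds with probability one. Write $\psi_k=\psi(\xi_k)$ and define the multipliers
\begin{align*}
\lambda_k=2\sum\nolimits_{i>k}z_i^\circ-4v_k^\circ.
\end{align*}
By \eqref{eq_v}, $z_{i+1}^\circ\ge z_i^\circ/2>0$, so $\lambda_k\ge2z_k^\circ-4v_k^\circ\ge0$. If $v_k^\circ<1-\psi^\circ_{k-2\od}$, then $z^\circ$ is halved in every step from $k$ on, so $\lambda_k=0$.

Convexity, $z_k-z_k^\circ=\sum_{i<k}(v_i^\circ-v_i)$ and the constraint in \eqref{eq_gadget} yield
\begin{align}
\sum_{k\ge0}\big(z_k^2+2v_k^2-(z_k^\circ)^2-2(v_k^\circ)^2\big)&\ge\sum_{k\ge0}\lambda_k(v_k^\circ-v_k)\ge\sum_{k\ge0}\lambda_k(\psi_{k-2\od}-\psi^\circ_{k-2\od})\nonumber\\
&\ge\sum_{k=0}^T\lambda_{k+2\od}(\psi_k-\psi_k^\circ).\label{eq_B1}
\end{align}
The sums may be rearranged since $z^\circ$ eventually decays geometrically and $v$ is bounded. The last step uses that $\psi_k=\psi_k^\circ$ for $k<0$ and $\psi_k\ge0=\psi_k^\circ$ for $k>T$.

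Due to \eqref{eq_stall} and the subsequent linear decrease of $z^\circ$,
\begin{align*}
|\lambda_{k+2\od}-Z^2|\le cZ(1+T-k)\qquad\forall k\in[0,T].
\end{align*}
Furthermore, $|\psi_k-\psi_k^\circ|\le\Lambda|\xi_k-\xi_k^\circ|_1$, and this bound is determined by $\I_{k+1}$. By \eqref{eq_T}, replacing $\lambda_{k+2\od}$ with $Z^2$ changes the expected value of the last sum in \eqref{eq_B1} by at most $cZ\mathcal E$. By \eqref{eq_sharp}, that expected value is therefore at least $(\sigma Z^2-cZ)\mathcal E$.

Finally, $\xi_k^\circ$ and $w_k^\circ$ are bounded independently of $Z$ and vanish for $k>T$. Convexity and $w_k=\xi_k-F\xi_{k-\od}$ give
\begin{align*}
\sum_{k\ge0}\big(|\xi_k|^2+|w_k|^2-|\xi_k^\circ|^2-|w_k^\circ|^2\big)\ge-c\sum_{k=0}^T|\xi_k-\xi_k^\circ|_1.
\end{align*}
Adding the expected values of both parts yields \eqref{eq_compare}.

\end{document}
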